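# The Exact Worst-Case Rate of Non-Negative Matching Pursuit

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-Negative Matching Pursuit (NNMP) minimizes a smooth convex function over the conic hull of a set of atoms. Locatello, Tschannen, Rätsch and Jaggi proved the rate $O(\rho^2/t)$, where $\rho$ bounds the atomic norms of the solution and of all iterates. We remove the dependence on the iterates and determine the resulting rate exactly. It is $\Theta(t^{-1/5})$ for every accuracy of the linear oracle, and our upper and lower bounds agree in the leading constant. The lower bound also applies to away steps and to ordinary matching pursuit. Small changes to the algorithm have a large effect. A Euclidean normalization gives the exact order $t^{-1/3}$, and pairwise steps give $O(\log^2k/k)$ after $k$ unclipped steps. Shrinking the iterate before each step gives the optimal order $1/t$ and provably keeps $\rho$ bounded.

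## 1 Introduction

Greedy methods build a solution one atom at a time, using a linear minimization oracle (LMO) to choose each atom. When the weights must be non-negative, the domain is the conic hull of the atoms. Locatello et al. [1] introduced NNMP for this setting and proved that its error after $t$ steps is $O(\rho^2/t)$ [1, Theorem 2].

The constant $\rho$ includes the largest atomic norm reached by the iterates, so it is known only after the run. It can be bounded by the atomic radius of the initial sublevel set, but that radius may be arbitrarily large or infinite. The theorem therefore leaves open what NNMP guarantees when the problem merely has a solution of small atomic norm. This paper answers that question. Our contributions are:

- We strengthen the guarantee of [1] for NNMP and add a bound of order $t^{-1/5}$ that does not involve the iterates. It needs no closed cone, no bounded sublevel set and no minimizer.
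- We prove that this bound is exact, including its constant. The hard instances have finitely many atoms, a unique minimizer and uniformly bounded sublevel sets.
- We separate variants that [1] treats as comparable. Away steps leave the exponent at $1/5$, the Euclidean normalization raises it to exactly $1/3$, and pairwise steps raise it to $1$ up to logarithms, counted in unclipped steps.
- We show that the classical relaxed greedy step keeps the atomic norm of every iterate within a constant factor of that of the solution, without knowing the latter.

Section 2 reviews NNMP and Section 3 defines the variants. Section 4 states the rates, Section 5 discusses related work, and Section 6 gives an example in the plane.

**Notation.** Let $\mathcal A$ be a bounded subset of a real Hilbert space $\mathcal H$ with $0\in\mathcal A$, and let $R=\sup_{z\in\mathcal A}\|z\|>0$. The set of finite non-negative combinations of atoms is $\operatorname{cone}(\mathcal A)$. The atomic norm is $\|x\|_{\mathcal A}=\inf\{c>0:x\in c\operatorname{conv}(\mathcal A)\}$. It satisfies $\|x\|\le R\|x\|_{\mathcal A}$.

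## 2 Review of Non-Negative Matching Pursuit

Throughout, $f:\mathcal H\to\mathbb R$ is convex with $L$-Lipschitz gradient, and we minimize $f$ over $\operatorname{cone}(\mathcal A)$.

**Approximate linear oracles.** Given $g\in\mathcal H$, an LMO of accuracy $\delta\in(0,1]$ returns some $z\in\mathcal A$ with
$$\langle -g,z\rangle\ge\delta\sup_{a\in\mathcal A}\langle -g,a\rangle .$$

> **Algorithm 1 (NNMP, from [1]).** Set $x_0=0$. For $t=0,1,\dots$
> 1. Let $g_t=\nabla f(x_t)$ and $\bar z_t=\mathrm{LMO}(g_t)$.
> 2. Let $z_t$ maximize $\langle -g_t,z\rangle$ over $z\in\{\bar z_t,\,-x_t/\|x_t\|_{\mathcal A}\}$, and let $h_t$ be the maximum.
> 3. Set $\gamma_t=h_t/(L\|z_t\|^2)$ and $x_{t+1}=x_t+\gamma_tz_t$.

We call the second candidate in line 2 the *radial direction*. It is omitted when $x_t=0$. If $h_t=0$, the iterate does not move.

Let $x^\star$ be a minimizer and $\rho=\max\{\|x^\star\|_{\mathcal A},\|x_0\|_{\mathcal A},\dots,\|x_T\|_{\mathcal A}\}$. Theorem 2 of [1] states that for $t\le T$,
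$$f(x_t)-f(x^\star)\le\frac{8L\rho^2R^2/\delta+4\,(f(0)-f(x^\star))}{\delta t+4}.\tag{1}$$

**Discussion and limitations.** A step along an atom can increase the atomic norm of the iterate, and the radial direction need never be selected. Hence $\rho$ may grow with $T$, even though the objective decreases. We will see that it can grow like $T^{2/5}$.

## 3 Variants on Conic Hulls

**Euclidean normalization.** *Euclidean NNMP* uses $-Rx_t/\|x_t\|$ as its radial direction. For $R=1$, this is the cheaper implementation suggested in [1].

**Corrective variants.** Away-steps MP (AMP) and Pairwise MP (PWMP) [1] start at $0$ and store a representation $x_t=\sum_{a\in\mathcal S}\alpha_aa$ with nonzero atoms and positive weights. Let $v_t$ maximize $\langle g_t,v\rangle$ exactly over $\mathcal S\cup\{0\}$.

AMP takes as its direction $d$ the better of $\bar z_t$ and $-v_t$, while PWMP takes $d=\bar z_t-v_t$. The step size is $\langle -g_t,d\rangle/(L\|d\|^2)$, clipped if it would make the weight of a nonzero atom negative. We write $k(t)$ for the number of unclipped steps among the first $t$. For AMP we have $k(t)\ge t/2$, because each clipped step removes an atom that an unclipped step added.

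**Relaxation.** The last variant applies the relaxed greedy step of [8, 9] to the cone.

> **Algorithm 2 (Relaxed NNMP).** Set $x_0=0$. For $t=0,1,\dots$
> 1. Let $y_t=\frac{t}{t+2}x_t$ and $z_t=\mathrm{LMO}(\nabla f(y_t))$.
> 2. Set $\gamma_t=\langle-\nabla f(y_t),z_t\rangle/(LR^2)$ and $x_{t+1}=y_t+\gamma_tz_t$.

### 3.1 Computational Complexity

Every variant uses one gradient, one LMO call and a constant number of vector operations per step. The table lists any further work, together with the rates proved below.

| algorithm | further work per step | worst-case rate in terms of $\lVert x^\star\rVert_{\mathcal A}$ |
|---|---|---|
| NNMP | one atomic norm | $\Theta(t^{-1/5})$ |
| AMP | search of $\mathcal S$ | $\Theta(t^{-1/5})$ |
| Euclidean NNMP | none | $\Theta(t^{-1/3})$ |
| PWMP | search of $\mathcal S$ | $O(\log^2k(t)/k(t))$ |
| Relaxed NNMP | none | $O(1/t)$, with $\rho$ bounded |

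## 4 Convergence Rates

The proofs are in the appendix. For a comparison point $u\in\operatorname{cone}(\mathcal A)$ with $f(u)<f(0)$, we write
$$\varepsilon_t=f(x_t)-f(u),\qquad B=R\|u\|_{\mathcal A}/\delta .$$
If $u=x^\star$ is a minimizer, then $\langle\nabla f(x^\star),x^\star\rangle=0$, since both $0$ and $2x^\star$ are feasible. Smoothness then gives
$$\varepsilon_0\le L\|x^\star\|^2/2\le LB^2/2.\tag{2}$$

### 4.1 Sublinear Convergence

**Theorem 1.** *For every comparison point $u$ and every $t\ge0$, NNMP satisfies*
$$\varepsilon_t\le\varepsilon_0\Big(1+\frac{5\,\varepsilon_0\,t}{2LB^2}\Big)^{-1/5}\tag{3}$$
*and*
$$\varepsilon_t\le\Big(\frac1{\varepsilon_0}+\sum_{s<t}\frac1{2L\,(B+R\|x_s\|_{\mathcal A})^2}\Big)^{-1}.\tag{4}$$
*AMP satisfies (3) with $k(t)$ in place of $t$ on the right. In particular, $f(x_t)\to\inf_{\operatorname{cone}(\mathcal A)}f$ for both algorithms, whether or not the infimum is attained.*

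**Relation to the earlier rate.** For $u=x^\star$, inequality (4) gives $\varepsilon_t\le\varepsilon_0$ and $t\varepsilon_t\le8L\rho^2R^2/\delta^2$. Adding $4$ times the first inequality to $\delta$ times the second yields (1). So Theorem 1 contains the guarantee of [1] for NNMP, and (3) stays informative however large $\rho$ becomes.

**Relation to MP rates.** The proof of (3) uses a potential in the style of DeVore and Temlyakov [4]. For ordinary matching pursuit with an inexact oracle, this technique gives an exponent that tends to zero with $\delta$ [5]. For NNMP the exponent does not depend on $\delta$, because the radial direction is evaluated exactly.

### 4.2 A Matching Lower Bound

**Theorem 2.** *For all $\delta\in(0,1]$ and $\eta\in(0,1)$ there is a constant $c>0$ with the following property. For every $T\ge1$ there are a finite symmetric atom set in a Euclidean space and a convex $f$ with $L=1$ and a unique minimizer $u=x^\star$, such that:*

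1. *$\varepsilon_0\ge cB^2$, and $\{x:f(x)\le f(0)\}$ lies in the Euclidean ball of radius $\eta B$ around $0$;*
2. *for some admissible sequence of LMO answers, NNMP and AMP produce the same iterates, and*
$$\varepsilon_t\ge(1-\eta)\,\varepsilon_0\Big(1+\frac{5\,\varepsilon_0\,t}{2B^2}\Big)^{-1/5}\qquad\text{for all }0\le t\le T.$$

*For $\delta=1$ the LMO answers are unique, and no ties occur in the choice of direction.*

**Discussion.** The constant $c$ does not depend on $T$. Together with (2) and (3), this shows that the worst-case value of $\varepsilon_T/(LB^2)$ is $\Theta(T^{-1/5})$ for each $\delta$. Letting $T\to\infty$ and then $\eta\to0$ shows that the constant $5/2$ in (3) cannot be increased. By (1), $\rho$ grows at least like $T^{2/5}$ on these instances.

No radial or away step occurs on them. The lower bound therefore also holds for generalized matching pursuit over a linear span [2], which is Algorithm 1 without the radial direction.

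Near-equality in (3) requires two opposing properties. The function must have full curvature along every step, so that each step gains as little as possible. It must also be almost linear between the iterate and $x^\star$, so that convexity is almost tight. The construction places these two properties in orthogonal subspaces.

### 4.3 Faster Variants

In this subsection $u=x^\star$ is any minimizer.

**Theorem 3.** *Euclidean NNMP satisfies, for $t\ge1$,*
$$\varepsilon_t\le\min\Big\{\varepsilon_0\Big(1+\frac{\varepsilon_0\,t}{6LB^2}\Big)^{-1/3},\ \frac{2L(B+D)^2}{t}\Big\},$$
*where $D=\sup\{\|x\|:x\in\operatorname{cone}(\mathcal A),\ f(x)\le f(0)\}$ may be infinite.*

Section 6 shows that the exponent $1/3$ is exact. In [1] the atomic normalization is preferred for the constant it gives in (1). Theorems 2 and 3 show that the Euclidean one has the better worst case. On the instances of Theorem 2 it even converges at rate $O(B^2/t)$.

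**Theorem 4.** *While $\varepsilon_t>0$, PWMP satisfies*
$$\|x_t\|_{\mathcal A}\le\frac{2\|x^\star\|_{\mathcal A}}{\delta}\ln\frac{\varepsilon_0}{\varepsilon_t}.$$
*For $0<\varepsilon<\varepsilon_0$, it reaches $\varepsilon_t\le\varepsilon$ once $k(t)\ge8LB^2\max\{1,2\ln(\varepsilon_0/\varepsilon)\}^2/\varepsilon$.*

**Theorem 5.** *Relaxed NNMP satisfies, for $t\ge1$,*
$$\varepsilon_t\le\frac{2LR^2\|x^\star\|_{\mathcal A}^2}{\delta^2(t+2)},\qquad\|x_t\|_{\mathcal A}\le\Big(1+\frac2{\sqrt3}\Big)\frac{\|x^\star\|_{\mathcal A}}{\delta}.$$

**Relation to FW rates.** The first bound has the form (1), with $\rho$ replaced by $\|x^\star\|_{\mathcal A}$ and a leading constant four times smaller. It follows from the usual analysis of relaxed greedy and Frank-Wolfe (FW) methods, and its order is optimal for combinations of $t$ atoms [12]. The new part is the second bound. FW controls the atomic norm through a radius fixed in advance, whereas Algorithm 2 needs no radius.

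## 5 Related Work

Bounds that depend on the iterates appear in [1, 2]. For linear spans, [3] replaces them by the atomic radius of a sublevel set.

Bounds that depend only on the solution go back to DeVore and Temlyakov [4] for least squares. Temlyakov [5] extended their method to smooth convex objectives with symmetric dictionaries and damped steps. His exponents have the form $\delta\theta/(2+\delta\theta)$, where $\theta\in(0,1)$ is set by the damping. For $\delta=1$ and symmetric atom sets, the exponent $1/5$ is what this method predicts, and we claim no novelty for the method.

For least squares, Klusowski and Siegel [6] proved that the sharp exponent of matching pursuit is about $0.182$ in norm, hence about $0.364$ in objective value. This already excludes a rate $O(LB^2/t)$ for NNMP. To our knowledge it was the strongest applicable lower bound. Theorem 2 closes the gap between $0.364$ and $1/5$ for smooth convex objectives. Prescribing gradients through a Moreau envelope, as we do in its proof, is a standard device related to smooth convex interpolation [13].

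Other algorithms are known to attain the order $1/t$ in terms of the solution alone. They include relaxed greedy methods [8, 9], the rescaled greedy method [10] and, on cones, conic descent [11]. The last two use a line search along the ray through the iterate. A fast rate does not by itself bound $\rho$: Siegel and Xu [7] showed that the iterates of orthogonal matching pursuit can have unbounded atomic norm.

**Boosting.** Mukherjee, Rudin and Schapire [14] proved a bound of order $\varepsilon^{-5}$ on the number of AdaBoost rounds, and a bound of order $\varepsilon^{-1}$ when the weights are scaled back. Theorem 2 shows that the fifth power is unavoidable for the step rule of Algorithm 1 on general smooth losses. It makes no statement about the exponential loss.

## 6 An Illustrative Example

The growth of $\rho$ can be seen on the non-negative quadrant. Let $\psi(v)=\|v\|$ for $\|v\|\ge1$ and $\psi(v)=(1+\|v\|^2)/2$ otherwise. On $\mathbb R^2$ define
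$$f(a,b)=\psi(a-3,\,b)-(a-3)+\tfrac12(3-a-2b)_+^2 .$$
This function is convex, $6$-smooth and non-negative. It vanishes at $x^\star=(4,0)$ and on the horizontal ray to its right.

**Proposition 6.** *Let $\mathcal A=\{0,(1,0),(0,1)\}$, $L=6$ and $\delta=1$. Then NNMP and Euclidean NNMP produce the same iterates on $f$. These satisfy $f(x_t)=\Theta(t^{-1/3})$ and $\|x_t\|=\Theta(t^{1/3})$.*

The first step selects $(0,1)$, which no minimizer uses. Its weight is never reduced, and the algorithm compensates by moving off to infinity.

## 7 Conclusion

We determined the worst-case error of NNMP in terms of the problem data, with a sharp constant. The normalization of the radial direction and the choice between away and pairwise steps both change the exponent. We did not treat the fully corrective variants of [1] or its linear rates. The exact exponent of NNMP for strongly convex objectives with a fixed condition number is not determined here.

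## A Proof of Theorem 1

Put $\beta=\|u\|_{\mathcal A}/\delta$, so that $B=R\beta$. We use two facts repeatedly. First, if $z=\mathrm{LMO}(g)$, then
$$\langle -g,u\rangle\le\beta\langle -g,z\rangle.\tag{5}$$
Second, for $q>0$ and positive $\varepsilon_t,\varepsilon_{t+1}$, convexity of $x\mapsto x^{-q}$ gives
$$\varepsilon_{t+1}\le\varepsilon_t-c\,\varepsilon_t^{q+1}\quad\Longrightarrow\quad\varepsilon_{t+1}^{-q}\ge\varepsilon_t^{-q}+qc.\tag{6}$$

**Descent and feasibility.** Since $\|z_t\|\le R$, smoothness gives
$$\varepsilon_{t+1}\le\varepsilon_t-\frac{\gamma_th_t}2\le\varepsilon_t-\frac{h_t^2}{2LR^2}.\tag{7}$$
Hence $f(x_t)\le f(0)\le f(x_t)-\langle g_t,x_t\rangle+\frac L2\|x_t\|^2$. A radial step multiplies $x_t$ by $1-\langle g_t,x_t\rangle/(L\|x_t\|^2)$, which therefore lies in $[1/2,1]$. So all iterates are feasible, and $\|x_t\|_{\mathcal A}\le\sum_{s<t}\gamma_s$.

The errors are non-increasing, so we may assume that all errors under consideration are positive.

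**Proof of (4).** By convexity, (5) and line 2 of Algorithm 1,
$$\varepsilon_t\le\langle g_t,x_t\rangle+\langle -g_t,u\rangle\le h_t\,(\|x_t\|_{\mathcal A}+\beta).\tag{8}$$
Insert this into the last bound of (7), apply (6) with $q=1$, and sum.

**Proof of (3).** Let $b_t=\beta+\sum_{s<t}\gamma_s$ and $r_t=\gamma_t/b_t$. By (8), $h_t\ge\varepsilon_t/b_t$. The first bound of (7) then gives
$$\varepsilon_{t+1}\le\varepsilon_t(1-r_t/2)\le\varepsilon_te^{-r_t/2},\qquad b_{t+1}=b_t(1+r_t)\le b_te^{r_t}.$$
Thus $\varepsilon_t^2b_t\le\varepsilon_0^2\beta$ for all $t$. The second bound of (7) now yields
$$\varepsilon_{t+1}\le\varepsilon_t-\frac{\varepsilon_t^2}{2LR^2b_t^2}\le\varepsilon_t-\frac{\varepsilon_t^6}{2LB^2\varepsilon_0^4}.$$
Applying (6) with $q=5$ and summing proves (3).

**AMP.** Let $h_t=\langle -g_t,d\rangle$ for the chosen direction $d$, and let $\gamma_t$ be the step size taken. The total weight is at most $\sum_{s<t}\gamma_s$, and $\langle g_t,a\rangle\le h_t$ for every active atom $a$. Hence $\varepsilon_t\le h_tb_t$ still holds. The first bound of (7) holds at every step, and the second at unclipped steps. The same argument gives (3) with $k(t)$.

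Finally, (3) gives $\lim_t f(x_t)\le f(u)$ for every comparison point $u$. Together with $f(x_t)\le f(0)$, this proves convergence to the infimum. ∎

## B Proof of Theorem 2

Let $K$ be a large integer, depending only on $\delta$ and $\eta$, and let $N=K+T$. Constants in $O(\cdot)$ are absolute. Terms $o(1)$ tend to zero as $K\to\infty$, uniformly in $T$, in $t$ and in all indices that are at least $K-2$.

**Step 1: sequences and vectors.** For $k\ge1$ set
$$\sigma_k=k^{-1/5},\quad E_k=k^{-1/2}(1+5\sigma_k),\quad H_k=E_k/k,\quad n_k=\lceil k^{3/2}\rceil,\quad w_k=k^{-5/8}.$$
The slack $\sigma_k$ will absorb relative errors of size $O(k^{-1/4})$.

Let $\lambda_1=0$ and $\lambda_k=E_{k-1}-E_k$ for $k\ge2$. By the mean value theorem, for $k\ge2$ the sequence $\lambda_k$ is decreasing, $\lambda_k\ge\frac12k^{-3/2}$, and
$$2\lambda_k=k^{-3/2}\big(1+7\sigma_k+O(1/k)\big),\qquad H_{k-1}-H_k=O(k^{-5/2}).\tag{9}$$

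Let $u_1,\dots,u_N$ be the standard basis of $\mathbb R^N$. We call $w_i\langle y,u_i\rangle$ the $i$-th *slope* of $y$, and define the dual norms
$$|y|_\infty=\max_i w_i|\langle y,u_i\rangle|,\qquad|y|_1=\sum_i|\langle y,u_i\rangle|/w_i .$$
If $y$ and $y'$ have slopes $m_i$ and $m_i'$, then $|y|_1=\sum_i|m_i|\,i^{5/4}$ and $\langle y,y'\rangle=\sum_im_im_i'\,i^{5/4}$.

For $K-2\le j\le N$, let $c_j$ have slope $H_j$ at indices $i\le j$ and slope $-\lambda_i$ at indices $i>j$. Let $y^\star$ have slope $-\lambda_i$ at every index $i$. From (9) we get
$$|c_j|_\infty=H_j,\qquad\|c_j\|^2=O(j^{-3/4}),\qquad\|y^\star\|=O(1).$$
For $K\le k\le N$ we also get
$$|c_{k-1}-c_{k-2}|_1\le k^{5/4}\big(k(H_{k-2}-H_{k-1})+H_{k-1}+\lambda_{k-1}\big)=O(k^{-1/4}).\tag{10}$$
Finally,
$$\langle c_j,y^\star\rangle=-H_j\sum_{i\le j}\lambda_ii^{5/4}+\sum_{i>j}\lambda_i^2i^{5/4}\le\Big(-\frac23+\frac13+o(1)\Big)j^{-3/4}<0.\tag{11}$$

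**Step 2: a slow path.** Split the times $0,1,2,\dots$ into consecutive blocks numbered $K,K+1,\dots$, where block $k$ contains $n_k$ times. Suppose $t\le T$ has position $r\in\{0,\dots,n_k-1\}$ in block $k$. With $\theta=r/n_k$, define
$$p_t=\sum_{i<k}w_iu_i+\theta w_ku_k,\qquad q_t=(1-\theta)c_{k-2}+\theta c_{k-1},\qquad y_t=p_t+q_t .$$
Note that $\|p_t\|^2\le\sum_ii^{-5/4}\le5$. Telescoping gives
$$\langle c_j,p_t\rangle=\begin{cases}E_{k-1}-\theta\lambda_k\ \ge E_k,&j\le k-1,\\(k-1+\theta)H_j\ \le E_k,&j\ge k.\end{cases}\tag{12}$$

Choose $\tau>0$ with $\tau\|p_t-y^\star\|\le E_N$ for all $t\le T$, and let
$$P(p)=\max\Big\{\tau\|p-y^\star\|,\ \ \|p\|-3-\|y^\star\|,\ \ \max_j\langle c_j,p\rangle\Big\}.$$
This function is convex and non-negative. By (11), it vanishes exactly at $y^\star$. By (12), $P(p_t)=E_{k-1}-\theta\lambda_k$, and both $c_{k-2}$ and $c_{k-1}$ attain the maximum at $p_t$. Hence $q_t\in\partial P(p_t)$.

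Let $F(y)=\min_p\{P(p)+\frac12\|y-p\|^2\}$ be the Moreau envelope of $P$. It is convex, $1$-smooth and non-negative, and it vanishes exactly at $y^\star$. Since $y_t-p_t\in\partial P(p_t)$, the minimum defining $F(y_t)$ is attained at $p_t$. Therefore
$$\nabla F(y_t)=q_t,\qquad F(y_t)=E_{k-1}-\theta\lambda_k+\tfrac12\|q_t\|^2.\tag{13}$$

For every $t<T$ in block $k$, including the last time of the block,
$$y_{t+1}-y_t=v_k/n_k,\qquad\text{where } v_k=w_ku_k+c_{k-1}-c_{k-2}.$$
By (10) and the inequality $\|y\|^2\le|y|_\infty|y|_1$,
$$|v_k|_1\le1+\sigma_k,\qquad\|v_k\|^2=O(k^{-5/4}).\tag{14}$$
Both $q_t$ and $q_{t+1}$ lie on the segment $[c_{k-2},c_{k-1}]$. Every $q$ on this segment has $k$-th slope $-\lambda_k$. By (10), it satisfies
$$|q|_\infty\le H_{k-2},\qquad\langle q,v_k\rangle=-\lambda_k+O(k^{-7/4}).\tag{15}$$

**Step 3: adding curvature.** Define positive numbers $a_0,\dots,a_T$ by $a_0^2=\lambda_K/n_K$ and, for $t$ in block $k$,
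$$a_{t+1}^2=-\frac{\langle q_t,v_k\rangle}{n_k}-\frac{\|v_k\|^2}{n_k^2}.$$
By (14) and (15), the right side is positive, and for $t<T$ in block $k$,
$$n_ka_{t+1}^2=\lambda_k+O(k^{-7/4}),\qquad n_ka_t^2=\lambda_k+O(k^{-7/4}).\tag{16}$$
At the first time of a block $k>K$, the second estimate uses that $n_k/n_{k-1}$ and $\lambda_{k-1}/\lambda_k$ are both $1+O(1/k)$.

Let $\mathcal H=\mathbb R^N\times\mathbb R^{T+1}$, and let $e_0,\dots,e_T$ be the standard basis of the second factor. Set
$$\Phi(y,\xi)=F(y)+\tfrac12\|\xi\|^2,\qquad X_t=(y_t,a_te_t),\qquad f(x)=\Phi(X_0+x).$$
Then $f$ is convex and $1$-smooth. Its unique minimizer is $x^\star=(y^\star,0)-X_0$, and $f(x^\star)=0$.

Define $x_t=X_t-X_0$. We will show that these are the iterates. By (13), $g_t=\nabla f(x_t)=(q_t,a_te_t)$. The increment is
$$\Delta_t=x_{t+1}-x_t=(v_k/n_k,\ a_{t+1}e_{t+1}-a_te_t).$$
The definition of $a_{t+1}$ gives the exact identity
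$$\langle -g_t,\Delta_t\rangle=-\frac{\langle q_t,v_k\rangle}{n_k}+a_t^2=\|\Delta_t\|^2.\tag{17}$$
So if the algorithm is at $x_t$ and selects a positive multiple of $\Delta_t$, it moves exactly to $x_{t+1}$.

**Step 4: the atoms.** Let $B_0=K+K^{4/5}$. For $t<T$ in block $k$, define
$$z_t=\frac{n_k\Delta_t}{1+\sigma_k},\qquad z_\star=\frac{x^\star}{\delta B_0},\qquad\mathcal A=\{0,\pm z_\star,\pm z_0,\dots,\pm z_{T-1}\}.$$
The second components of $z_\star,z_0,\dots,z_{T-1}$ form a triangular system with nonzero diagonal, so these vectors are linearly independent. Consequently $\|x^\star\|_{\mathcal A}=\delta B_0$, and for $t\ge1$,
$$x_t/\|x_t\|_{\mathcal A}\in\operatorname{conv}\{z_0,\dots,z_{t-1}\}.\tag{18}$$

Fix $t<T$ in block $k$. By (9), (14), (16) and (17),
$$h_t:=\langle -g_t,z_t\rangle=\frac{2\lambda_k+O(k^{-7/4})}{1+\sigma_k}=k^{-3/2}\big(1+6\sigma_k+O(k^{-1/4})\big).$$
Since $H_{k-2}=k^{-3/2}(1+5\sigma_k+O(1/k))$, we have $h_t>H_{k-2}$ for large $K$. We now compare $z_t$ with the other atoms.

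- *Atoms $z_s$ with $s\notin\{t-1,t\}$.* Let $s$ lie in block $l$. The second components of $g_t$ and $z_s$ are orthogonal. By (14) and (15),
$$|\langle g_t,z_s\rangle|\le\frac{|q_t|_\infty|v_l|_1}{1+\sigma_l}\le H_{k-2}<h_t .$$
- *The atom $z_{t-1}$.* Let $t-1$ lie in block $l\in\{k-1,k\}$. By (15) and (16),
$$(1+\sigma_l)\langle g_t,z_{t-1}\rangle=\langle q_t,v_l\rangle+n_la_t^2=O(k^{-7/4}).$$
Hence $|\langle g_t,z_{t-1}\rangle|<h_t$.
- *The atom $z_\star$.* The slopes of $q_0=c_{K-2}$ and $y^\star$ agree beyond index $K-2$. Therefore
$$|y_0-y^\star|_1\le K-1+\sum_{i\le K-2}(H_{K-2}+\lambda_i)\,i^{5/4}=K+O(K^{3/4}).$$
The second components contribute to $\langle g_t,x^\star\rangle$ only at $t=0$, and then by $a_0^2\le H_{K-2}$ in absolute value. So $|\langle g_t,x^\star\rangle|\le B_0H_{k-2}$, which gives $|\langle g_t,z_\star\rangle|<h_t/\delta$.

Thus $z_t$ is an admissible LMO answer, and for $\delta=1$ it is the only one. By the first two cases and (18), the radial direction and all away directions are strictly worse than $z_t$. By (17) and induction, both NNMP and AMP generate $x_0,\dots,x_T$.

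**Step 5: the error.** We have $\|z_t\|^2=n_kh_t/(1+\sigma_k)=1+o(1)$. Also $\|x^\star\|=O(1)$, so $\|z_\star\|\le1$ for large $K$. Hence $R=1+o(1)$. Using (13) at $t=0$ together with $\|q_0\|^2=O(K^{-3/4})$,
$$B=(1+o(1))K,\qquad\varepsilon_0=(1+o(1))K^{-1/2}.\tag{19}$$

If $t\le T$ lies in block $k$, then
$$t\ge\sum_{l=K}^{k-1}l^{3/2}\ge\tfrac25\big((k-1)^{5/2}-K^{5/2}\big).$$
By (13) and (19),
$$\varepsilon_t\ge E_k\ge k^{-1/2}\ge(1-o(1))\Big(K^{5/2}+\frac{5t}2\Big)^{-1/5}=(1-o(1))\,\varepsilon_0\Big(1+\frac{5\varepsilon_0t}{2B^2}\Big)^{-1/5}.$$

Finally, the second term in the definition of $P$ gives $F(y)\ge\|y\|-O(1)$. Since $F\ge0$, $f(0)=O(1)$ and $\|X_0\|=O(1)$, the set $\{f\le f(0)\}$ lies in a ball of radius $O(1)$ around $0$. Taking $K$ large and $c=K^{-5/2}/2$ proves all claims. ∎

## C Proof of Theorem 3

Descent and feasibility hold as in Appendix A, and we may again assume positive errors. Put
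$$\Delta_t=x_{t+1}-x_t,\qquad\pi_t=\|\Delta_t-(g_{t+1}-g_t)/L\| .$$
The step rule gives $\langle -g_t,\Delta_t\rangle=L\|\Delta_t\|^2$ and $h_t\le LR\|\Delta_t\|$. As in (8),
$$\varepsilon_t\le h_t\,(\beta+\|x_t\|/R)\le L\|\Delta_t\|\,(B+\|x_t\|).\tag{20}$$

We use the standard inequality for smooth convex functions,
$$f(x)\ge f(y)+\langle\nabla f(y),x-y\rangle+\frac1{2L}\|\nabla f(x)-\nabla f(y)\|^2.\tag{21}$$
With $x=x_t$ and $y=x_{t+1}$ it gives
$$\varepsilon_t-\varepsilon_{t+1}\ge L\|\Delta_t\|^2-\langle g_{t+1}-g_t,\Delta_t\rangle+\frac{\|g_{t+1}-g_t\|^2}{2L}=\frac L2\big(\|\Delta_t\|^2+\pi_t^2\big).\tag{22}$$
Since $\|x_t\|\le D$, inequalities (20), (22) and (6) with $q=1$ prove the second bound of the theorem.

For the first bound, apply (21) with $y=x^\star$. By optimality of $x^\star$ and (2),
$$\|g_t-\nabla f(x^\star)\|\le\sqrt{2L\varepsilon_t}\le LB .$$
It follows that
$$\|x_t\|\le\sum_{s<t}\pi_s+\frac{\|g_t-g_0\|}L\le\sum_{s<t}\pi_s+2B .$$
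Let $b_t=3B+\sum_{s<t}\pi_s$. Then (20) gives $L\|\Delta_t\|\ge\varepsilon_t/b_t$.

The right side of (22) is at least $L\|\Delta_t\|\pi_t$. Hence $\varepsilon_{t+1}\le\varepsilon_t(1-\pi_t/b_t)$, while $b_{t+1}=b_t(1+\pi_t/b_t)$. Thus $\varepsilon_tb_t\le3B\varepsilon_0$ for all $t$. Using (22) once more,
$$\varepsilon_{t+1}\le\varepsilon_t-\frac{\varepsilon_t^2}{2Lb_t^2}\le\varepsilon_t-\frac{\varepsilon_t^4}{18LB^2\varepsilon_0^2}.$$
Applying (6) with $q=3$ and summing completes the proof. ∎

## D Proofs of Theorems 4 and 5

**Pairwise steps.** Let $m_t\ge\|x_t\|_{\mathcal A}$ be the total weight of the active atoms, and let $h_t=\langle -g_t,\bar z_t\rangle$. No step increases $f$.

The total weight can increase only if $v_t=0$. In that case $\langle g_t,x_t\rangle\le0$, so (5) gives $\varepsilon_t\le\beta h_t$. A step of size $\gamma$ then adds $\gamma$ to the total weight and gives
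$$\varepsilon_{t+1}\le\varepsilon_t-\gamma h_t/2\le\varepsilon_te^{-\gamma/(2\beta)}.$$
Hence $\varepsilon_te^{m_t/(2\beta)}\le\varepsilon_0$, which is the first claim.

Now suppose $\varepsilon_T>\varepsilon$, and let $\Lambda=\max\{1,2\ln(\varepsilon_0/\varepsilon)\}$. For $t<T$ we have $m_t\le\beta\Lambda$, and so
$$\varepsilon_t\le\beta h_t+m_t\langle g_t,v_t\rangle\le\beta\Lambda\,\langle -g_t,\bar z_t-v_t\rangle .$$
Since $\|\bar z_t-v_t\|\le2R$, each unclipped step lowers the error by at least $\varepsilon_t^2/(8LB^2\Lambda^2)$. By (6), $k(T)<8LB^2\Lambda^2/\varepsilon$. This proves Theorem 4. ∎

**Relaxed steps.** Put $\eta_t=2/(t+2)$ and $c_t=\gamma_t/\eta_t\ge0$. Smoothness gives $f(x_{t+1})\le f(y_t)-LR^2\gamma_t^2/2$. By convexity and (5),
$$f(y_t)\le f(y_t+\eta_tx^\star)-\eta_t\langle\nabla f(y_t),x^\star\rangle\le(1-\eta_t)f(x_t)+\eta_tf(x^\star)+\eta_t\beta LR^2\gamma_t .$$
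Together these give
$$\varepsilon_{t+1}\le(1-\eta_t)\varepsilon_t+\tfrac12LR^2\eta_t^2\big(\beta^2-(c_t-\beta)^2\big).$$

Let $A_t=t(t+1)/2$ and $\omega_t=(t+1)/(t+2)$. Multiplying by $A_{t+1}$ and summing, we obtain
$$0\le A_T\varepsilon_T\le LR^2\sum_{t<T}\omega_t\big(\beta^2-(c_t-\beta)^2\big).\tag{23}$$
Since $\sum_{t<T}\omega_t\le T^2/(T+1)$, it follows that $\varepsilon_T\le2LB^2T/(T+1)^2\le2LB^2/(T+2)$.

For the norm bound, note that $A_Tx_T=\sum_{t<T}(t+1)c_tz_t$. By (23), $\sum_{t<T}\omega_t(c_t-\beta)^2\le\beta^2T^2/(T+1)$. The Cauchy-Schwarz inequality then gives
$$\sum_{t<T}(t+1)(c_t-\beta)\le\Big(\frac{T(T+1)(T+2)}3\cdot\frac{\beta^2T^2}{T+1}\Big)^{1/2}\le\frac2{\sqrt3}\,\beta A_T .$$
Hence $\|x_T\|_{\mathcal A}\le(1+2/\sqrt3)\beta$, which proves Theorem 5. ∎

## E Proof of Proposition 6

Since $-\nabla f(0)=(5,6)$, the first iterate is $(0,1)$. Consider any $x=(a,b)$ with $a\ge0$ and $b\ge1$, and put
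$$r=\|(a-3,b)\|\ge1,\qquad h=1-\frac{a-3}r>0,\qquad\nu=(3-a-2b)_+ .$$
The atom $(1,0)$ has inner product $h+\nu$ with $-\nabla f(x)$. On the other hand, $r<\|x\|+3$, so
$$\langle\nabla f(x),x\rangle=h(r-3)-\nu(a+2b)<h\|x\|\le h\|x\|_{\mathcal A}.$$
Neither algorithm selects the radial direction at such a point. By induction their iterates coincide, and the second coordinate is at least $1$ for all $t\ge1$. At these points,
$$f(x)\ge r-(a-3)=\frac{b^2}{r+a-3}\ge\frac1{2(\|x\|+3)}.\tag{24}$$

Theorem 3 gives $f(x_t)=O(t^{-1/3})$. By (22) and Cauchy-Schwarz, the path length between times $n$ and $2n$ is at most $\sqrt{2nf(x_n)/L}=O(n^{1/3})$. Summing over dyadic $n$ gives $\|x_t\|=O(t^{1/3})$. Inserting each of these two upper bounds into (24) yields the matching lower bound for the other quantity. ∎
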